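\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\z}{\mathbf z}
\newcommand{\mm}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathrm{sc}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
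\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Mode Information and the Cost of Posterior Sampling\\ with Pretrained Diffusion Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of score evaluations needed to sample the posterior of a linear inverse problem with Gaussian noise, for data drawn from the model. Let the prior have a finite second moment, and let $J$ be any latent variable given which it is log-concave. Such a variable always exists. It may take infinitely many values, and it is unknown to the sampler. For every operator and every budget $B$, we give a sampler that makes $B\cdot\mathrm{poly}$ score evaluations and has average error at most $\PP\{\imath(J;y)>\log B\}+\eps$ at a prescribed resolution, where $\imath(J;y)$ is the information density between $J$ and the data. The polynomial involves the dimensions, the signal-to-noise ratio, $1/\eps$ and logarithmic terms. The learned score needs only inverse-polynomial mean-square accuracy, even when $B$ is exponentially large. In the worst case over priors, this trade-off between error and budget is optimal up to the polynomial factor. The upper bound follows from a multiscale theorem in which only the largest amount of unrevealed mode information at any one diffusion scale enters the exponent.
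\end{abstract}

\section{Introduction}
Deblurring, super-resolution and inpainting all ask for an image $X\in\R^d$ given data
\begin{equation}\label{eq:model}
 y=AX+\sigma\xi,\qquad A\in\R^{m\times d}\setminus\{0\},\qquad \sigma>0,\qquad \xi\sim\N(0,I).
\end{equation}
A pretrained diffusion model describes the law $p_0$ of $X$ through estimates of the scores $s_q=\nabla\log\pi_q$, where $\pi_q=p_0*\N(0,qI)$. These estimates suffice to sample $p_0$ in polynomial time, however many modes it has \cite{ho,benton}. One would like to reuse them to sample the posterior $p(\cdot\mid y)$ for any operator $A$.

Liu, Pang, Wang and Zheng \cite{liu} attach to each diffusion scale a surrogate posterior proportional to
\begin{equation}\label{eq:source}
 \pi_q(z)\exp\Bigl[-\tfrac12(Az-y)^\top(\sigma^2I+\eta AA^\top)^{-1}(Az-y)\Bigr],
\end{equation}
with nominal continuation $\eta=q$. This path does not follow the heat flow. They call the mismatch the transport defect and counter it with a Langevin component. Their tracking bound assumes a log-Sobolev inequality for every surrogate and a separate bound on the defect, and their discretization result is for exact scores.

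For a prior with well-separated modes, the defect moves probability between regions that Langevin dynamics connects only very slowly. Some price for this is unavoidable, because posterior sampling is intractable in general \cite{gupta}. We ask what determines that price.

Write the prior as a mixture of log-concave laws indexed by a label $J$. This is always possible, if only with $J=X$. The relevant quantity is the information density
\[
 \imath(J;y):=\log\frac{p(y\mid J)}{p(y)},
\]
whose mean is the mutual information $I(J;y)$. For priors with a finite second moment and scores of inverse-polynomial accuracy, we prove that
\begin{equation}\label{eq:informal}
 \boxed{\ B\cdot\mathrm{poly}\ \text{score evaluations give error at most}\ \ \PP\{\imath(J;y)>\log B\}+\eps.\ }
\end{equation}
The error is averaged over $y$ drawn from \eqref{eq:model}, and one sampler achieves \eqref{eq:informal} for all labels $J$ at once. Thus information about the position within a mode has only polynomial cost, and modes that the data cannot distinguish do not enter the exponent. Our contributions are the following.
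\begin{itemize}
\item \textbf{A bound for every prior and operator.} Theorem~\ref{thm:main} needs no global mixing, no control of the transport defect and no regularity of the score. Labels may be refined from one diffusion scale to the next, and the exponent is then a maximum over scales. Corollary~\ref{cor:lc} is the precise form of \eqref{eq:informal}.
\item \textbf{Learned scores.} The network enters only through the accuracy of its unconditional sampler. The accuracy required depends on $B$ only through $\log B$, although the running time is proportional to $B$.
\item \textbf{Optimality.} Theorem~\ref{thm:lower} gives priors on which no algorithm that accesses the prior through the learned score improves on \eqref{eq:informal} by more than a polynomial factor in the budget. This holds even with superpolynomially accurate scores.
\end{itemize}
The polynomials have high degree, and we have not optimized them. The results concern complexity and do not give practical running times.

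\section{Related work and positioning}
\paragraph{Provable diffusion posterior sampling.}
Gupta et al.\ \cite{gupta} prove cryptographic hardness and give a rejection sampler whose cost is exponential in $m$. Further hardness results appear in \cite{bruna,moitra}. Polynomial guarantees are known when a boosted posterior is strongly log-concave \cite{bruna}, when the prior is log-concave or is locally so and a warm start is supplied \cite{xun}, and for Bernoulli--Gaussian priors with compressed-sensing matrices \cite{lxc}. For more general priors, \cite{parulekar} obtains weaker guarantees that do not imply closeness to the posterior in total variation.

\paragraph{Tempering for multimodal targets.}
Simulated tempering \cite{marinari} and sequential Monte Carlo have been analyzed under mixing within modes \cite{woodard,ge,mathews,leesg}. The bounds depend on the smallest mode weight along the path, or on the largest change in a weight. Along a path of posteriors these quantities can be exponentially bad even with two modes. The information density in \eqref{eq:informal} is a typical-case counterpart of the persistence parameter of \cite{woodard}. Tails of log-likelihood ratios also govern the cost of importance sampling \cite{chatterjee}, which corresponds to the choice $J=X$.

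\paragraph{Position of this work.}
The sampler is assembled from known parts. We use the surrogate family of \cite{liu}, noised copies of the data as in \cite{trippe,dou,xun}, and the exact final transport of \cite{bruna}. Moving in both directions along a generative process goes back to \cite{sj} and was applied to language models in \cite{rohatgi}. Our move within a scale is a pseudo-marginal step \cite{andrieu}, and the proof is a canonical-path argument in the sense of \cite{sinclair}. What is new is that the congestion of these paths is an information density, while the model error along them is paid at its average size, without the congestion factor. This gives a cost linear in $B$, which the lower bound matches.

\section{Posterior sampling from a calibrated multiscale path}
We first modify \eqref{eq:source} so that it stays where the network was trained. We then define a reversible dynamics across its scales, bound the cost, and show that the bound is optimal. We write $\nu(f)=\int f\dd\nu$.

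\subsection{Calibrated surrogate posterior path}
\paragraph{Likelihood center and continuation.}
The law \eqref{eq:source} can be far from the training distribution. If $p_0$ is a point mass at $0$, $A=I$ and $\sigma^2\ll\eta=q$, it has variance about $q/2$ per coordinate, whereas $\pi_q$ has variance $q$. We correct this by adding noise to the likelihood center. Fix $K\ge1$ and set
\begin{align}
 q_K&=\frac{\sigma^2}{2\norm A^2},& q_{k-1}&=\Bigl(1+\frac1{8m}\Bigr)q_k,\label{eq:scales}\\
 Y_K&=y,& Y_{k-1}&=Y_k+\sqrt{2(q_{k-1}-q_k)}\,A\xi_k,\label{eq:noised}
\end{align}
with independent standard Gaussian vectors $\xi_k$. Write $Y_{0:k}=(Y_0,\dots,Y_k)$ and $Y=Y_{0:K}$. Define
\[
 \Gamma_k:=\sigma^2I+(q_k-2q_K)AA^\top,\qquad L_k(z):=\N(Y_k;Az,\Gamma_k),
\]
where the last symbol is a Gaussian density. The matrix $\Gamma_k$ is positive definite, and $\Gamma_k\succeq q_kAA^\top$.

\paragraph{Diffusion trajectories.}
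Let $q_0=t_0>\dots>t_S=q_{\min}$ be a grid with constant ratio $1+b$ that contains every $q_k$. Let $\Pi$ be the law of $(Z_{t_i})_{i\le S}$, where $Z_t=X+W_t$ and $W$ is an independent Brownian motion. Given score estimates $\widehat s_t$, let $\widehat\Pi$ be the law of the usual unconditional sampler,
\begin{equation}\label{eq:ddpm}
 Z_{t_0}\sim\N(0,q_0I),\qquad
 Z_{t_i}\sim\N\Bigl(Z_{t_{i-1}}+(t_{i-1}-t_i)\widehat s_{t_{i-1}}(Z_{t_{i-1}}),\ \frac{t_i(t_{i-1}-t_i)}{t_{i-1}}I\Bigr).
\end{equation}
It uses $S$ score evaluations. The \emph{model error} is $\delta:=\TV(\Pi,\widehat\Pi)$. The following estimate is of a standard type \cite{benton}.

\begin{proposition}[Model error]\label{prop:model}
Suppose that $\E\norm X^2\le R^2$ and that, at every grid point $t$,
\begin{equation}\label{eq:score}
 t\,\E_{\pi_t}\norm{\widehat s_t-s_t}^2\le\esc^2.
\end{equation}
Then $2\delta^2\le R^2/(2q_0)+bd/2+(bd+\esc^2)\log(q_0/q_{\min})$.
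\end{proposition}

A \emph{state of level $k$} is a partial trajectory $\z=(z_{t_i})_{t_i\ge q_k}$, and $E_k$ is the set of these states. We write $z=z_{q_k}$ for the endpoint of $\z$, and $\z^-\in E_{k-1}$, with endpoint $z^-$, for its truncation. The marginals of $\Pi$ and $\widehat\Pi$ on $E_k$ have the form
\[
 \Pi_k(\mathrm d\z)=\pi_{q_k}(z)\dd z\,F_k(\mathrm d\z\mid z),\qquad
 \widehat\Pi_k(\mathrm d\z)=\widehat w_k(\z)\dd z\,F_k(\mathrm d\z\mid z).
\]
Here $F_k$ adds Brownian increments to $z$, and $\widehat w_k$ is a ratio of Gaussian densities that can be computed with at most $S$ score evaluations. Put
\[
 \gamma_k:=L_k(z)\Pi_k,\qquad \widehat\gamma_k:=L_k(z)\widehat\Pi_k,\qquad
 \Z_k:=\gamma_k(1),\qquad \nu_k:=\gamma_k/\Z_k.
\]
The endpoint law of $\nu_k$ is \eqref{eq:source} with center $Y_k$ and $\eta=q_k-2q_K$. Let $p_{\min}(\cdot\mid y)$ be the law at scale $q_{\min}$ obtained by continuing $\nu_K$ with the exact unconditional reverse diffusion. It is the early-stopped version of the posterior.

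\begin{proposition}[Calibration and endpoint consistency]\label{prop:cal}
The number $\Z_k$ is the density of $Y_k$ evaluated at $Y_k$. If $\z$ is drawn from $\nu_k$ given $Y$, then unconditionally $\z\sim\Pi_k$ and $Y_k-Az\sim\N(0,\Gamma_k)$. These two variables and, for $k\ge1$, the increment $Y_{k-1}-Y_k$ are independent. Moreover,
\[
 \E\,W_2^2\bigl(p_{\min}(\cdot\mid y),p(\cdot\mid y)\bigr)\le d\,q_{\min}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:cal}.

\subsection{Reversible dynamics across diffusion scales}
To let probability pass between modes, we allow the scale to move in both directions. Fix $l\le K$ and positive weights $c_0,\dots,c_l$ with $c_0=1/\widehat\gamma_0(1)$, so that $c_0\widehat\gamma_0$ is an explicit Gaussian law. Add one state $\star$, and on $\{\star\}\cup E_0\cup\dots\cup E_l$ let $\mm$ be the measure with unit mass at $\star$ that equals $c_k\widehat\gamma_k$ on $E_k$. A step of the chain chooses one of three moves uniformly. A rejected or unavailable move leaves the state unchanged.
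\begin{itemize}
\item \emph{Refine.} From $\star$, draw from $c_0\widehat\gamma_0$. From $\z^-\in E_{k-1}$ with $k\le l$, extend to $\z\in E_k$ by \eqref{eq:ddpm}, and accept with probability $\min\{1,c_kL_k(z)/(c_{k-1}L_{k-1}(z^-))\}$.
\item \emph{Coarsen.} From $E_0$, go to $\star$. From $\z\in E_k$ with $k\ge1$, go to $\z^-$ with probability $\min\{1,c_{k-1}L_{k-1}(z^-)/(c_kL_k(z))\}$.
\item \emph{Explore.} From $\z\in E_k$, draw $z'\sim\N(z,\frac{q_k}{8d}I)$ and $\z'\sim F_k(\cdot\mid z')$. Denote this proposal by $U_k(\z,\mathrm d\z')$. Accept with probability $\min\{1,L_k(z')\widehat w_k(\z')/(L_k(z)\widehat w_k(\z))\}$.
\end{itemize}
A step uses at most $2S$ score evaluations. By the Metropolis rule, the kernel $P$ is exactly reversible with respect to $\mm$, whatever the network. A \emph{run} starts at $\star$ and stops with probability $1/T$ before each step.

\begin{proposition}[Law of a run]\label{prop:run}
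Let $T\ge2$. The final state of a run has law $h\mm/\mm(h)$ for a function $h$ with $0\le h\le1$, $h(\star)=1$ and
\begin{equation}\label{eq:energy}
 \iint\bigl(h(\z)-h(\z')\bigr)^2\,\mm(\mathrm d\z)P(\z,\mathrm d\z')\le\frac{2\mm(1)}T.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:run}. A run that ends in $E_K$ is therefore accurate if $h$ is close to one on most of the posterior. The chain need not mix globally. The weights are learned one level at a time.

\begin{algo}[Posterior sampler with parameters $M$ and $T$]\label{alg}\leavevmode
\begin{enumerate}
\item Draw $Y_{K-1},\dots,Y_0$ by \eqref{eq:noised} and set $c_0=1/\widehat\gamma_0(1)$.
\item For rounds $l=1,\dots,K$, do the following. Set $c_l=c_{l-1}$ and make $M^8$ independent runs on levels $0,\dots,l$. If $l<K$, let $N_\star$ and $N_l$ count the runs that end at $\star$ and in $E_l$. Return $0$ if either count is zero, and otherwise replace $c_l$ by $c_lN_\star/N_l$.
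\item Take the first run of round $K$ that ends in $E_K$, or return $0$ if there is none. Continue its final state to scale $q_{\min}$ by \eqref{eq:ddpm} and return the last point.
\end{enumerate}
\end{algo}

\subsection{Accuracy and cost}
\begin{definition}[Labels and pending information]
A \emph{label sequence} consists of random variables $J_0,\dots,J_K$ with values in Polish spaces, such that $J_{k-1}$ is a function of $J_k$ and $(X,J_K)$ is independent of all the noises above. Let $\nu_k^j$ be defined like $\nu_k$, with $p_0$ replaced by the law of $X$ given $J_k=j$. The \emph{pending information} at level $k$ is
\[
 \imath_k:=\log\frac{\mathrm d\PP(J_k\in\cdot\mid y)}{\mathrm d\PP(J_k\in\cdot\mid Y_k)}(J_k)=\imath(J_k;y)-\imath(J_k;Y_k).
\]
The \emph{local Poincar\'e constant} $C_k$ is the least $C\le\infty$ such that the endpoint law of $\nu_k^{J_k}$ satisfies $\Var f\le C\,\E\norm{\nabla f}^2$ for all smooth $f$.
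\end{definition}

Thus $J_k$ records the choices that cannot be undone by local moves at scale $q_k$, and $\imath_k$ measures what the data have yet to reveal about them. Both $\imath_k$ and $C_k$ are random.

\begin{theorem}[Multiscale information bound]\label{thm:main}
Let $p_0$ be any probability measure on $\R^d$, and let $B,\kappa\ge1$ and $0<\eps<1$. Set
\begin{equation}\label{eq:params}
 M=\Bigl\lceil\frac{9(K+1)^2}\eps\Bigr\rceil,\quad n=\lceil9d\kappa\log(BM^2)\rceil,\quad H=7(2n+1)M^3,\quad T=12BH^3M^3,
\end{equation}
and assume $\delta\le H^{-2}$. Then Algorithm~\ref{alg} makes at most $36KM^{11}H^3S\cdot B$ score evaluations in expectation. For every label sequence, the law $\mu(\cdot\mid y)$ of its output satisfies
\begin{equation}\label{eq:main}
 \boxed{\ \E\TV\bigl(\mu(\cdot\mid y),p_{\min}(\cdot\mid y)\bigr)\le
 \PP\bigl\{\imath_k>\log B\ \text{or}\ C_k>\kappa q_k\ \text{for some }k<K\bigr\}+\eps.\ }
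\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:edge} and~\ref{app:main}. It carries a posterior sample back to $\star$, forgetting at each level everything except the label. Given the data, the laws met on the way are dominated by $B\nu_k$ up to polynomial factors. Hence \eqref{eq:energy} forces $h$ to be nearly constant along them. Averaged over the data, the same laws are dominated by $\nu_k$ up to polynomial factors, without the factor $B$. Hence they rarely meet the region where the network is wrong.

To compare with the posterior itself, which may be singular, we use an averaged form of the error criterion of \cite{gupta}:
\[
 \err_r:=\E_y\inf\PP\{\norm{\widehat X-X'}>r\},
\]
where the infimum is over couplings of $\widehat X\sim\mu(\cdot\mid y)$ and $X'\sim p(\cdot\mid y)$. Log-concave laws may be supported on affine subspaces, including single points.

\begin{corollary}[Conditionally log-concave priors]\label{cor:lc}
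There is a universal constant $c$ with the following property. Suppose $\E\norm X^2\le R^2$ with $R\ge\sigma/\norm A$. Let $B\ge1$, $0<r\le R$, $0<\eps<1$, and
\[
 \Theta:=\eps^{-1}\bigl(d+m+R\norm A/\sigma+\log(BR/r)\bigr).
\]
Assume that \eqref{eq:score} holds at all scales with $\esc\le\Theta^{-c}$. Then Algorithm~\ref{alg}, with parameters that depend only on these quantities, makes at most $B\Theta^c$ score evaluations in expectation. For every label $J$ given which $X$ is log-concave,
\[
 \err_r\le\PP\{\imath(J;y)>\log B\}+\eps.
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\subsection{Optimality}
The following construction adapts the idea of \cite{gupta} of hiding bits in a fine oscillation. A random permutation replaces their one-way function. A weak ripple replaces their lattice, which keeps every component log-concave.

\begin{theorem}[Lower bound]\label{thm:lower}
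Partition $\{\pm1\}^\ell$ into $p$ classes of sizes $N_1,\dots,N_p$. Let $J$ fall in class $i$ with probability $w_i$ and be uniform within its class. Let $\omega\ge\max\{\ell,\omega_0\}$ be an integer, where $\omega_0$ is universal. There are a coordinate projection $A$ with $d\le2\omega^6$, the noise level $\sigma=1/\omega$, and a finite family of priors with score estimates, such that:
\begin{enumerate}
\item each prior is log-concave given $J$, has $\E\norm X^2\le2\omega^6$, and satisfies \eqref{eq:score} for all $t>0$ with $\esc=e^{-\omega}$;
\item every algorithm that sees $y$ and at most $Q$ adaptively chosen values of $\widehat s$ has, for some prior in the family,
\begin{equation}\label{eq:lower}
 \err_1\ge\sum_{i=1}^pw_i\Bigl(1-\frac{Q+1}{N_i}\Bigr)_+-2\ell e^{-\omega/512}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If $1/\eps$ and $\log B$ are polynomial in $\omega$, so is $\Theta$, and for large $\omega$ these instances satisfy the hypotheses of Corollary~\ref{cor:lc}. With one class, $\imath(J;y)\le\log2^\ell$, and a constant multiple of $2^\ell$ evaluations is necessary.

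For general classes, $e^{\imath(J;y)}\le N_i/w_i$ on class $i$, and the classes with $w_i<\eps/p$ have total probability at most $\eps$. The sum in \eqref{eq:lower} is therefore at least
\[
 \PP\bigl\{\imath(J;y)>\log\bigl(p(Q+1)/\eps^2\bigr)\bigr\}-2\eps .
\]
For any polynomial number of classes, with any sizes and probabilities, the whole error curve of Corollary~\ref{cor:lc} is thus attained up to a polynomial factor in the budget.

\section{Examples}
In each example the prior has a finite second moment and the score has the accuracy required above.

\paragraph{Modes that the operator cannot see.}
Suppose $X$ is log-concave given $J=(J',J'')$, the law of $AX$ given $J$ depends only on $J'$, and $J'$ takes $N$ values. Then $\E e^{\imath(J;y)}\le N$, so $B=N/\eps$ gives error $2\eps$. The variable $J''$ is arbitrary. In inpainting or super-resolution it can index exponentially many separated ways of filling in the missing content. A constant $J''$ gives finite mixtures with no condition on their weights, and a constant $J$ gives log-concave priors.

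\paragraph{Arbitrary structure under a Gaussian layer.}
Let $X=J+\Xi$, where $\Xi\sim\N(0,C)$ is independent of $J$, and suppose that
\[
 v:=(AJ)^\top(\sigma^2I+ACA^\top)^{-1}AJ\le v_0\quad\text{almost surely}.
\]
Let $p_{\rm ref}$ be the density of $\N(0,\sigma^2I+ACA^\top)$. Given $J$, the variable $\log(p(y\mid J)/p_{\rm ref}(y))$ has law $\N(v/2,v)$. Also $\E[p_{\rm ref}(y)/p(y)]=1$. Therefore $\PP\{\imath(J;y)>v_0+2u\}\le2e^{-u}$, and $B=4e^{v_0}/\eps^2$ gives error $2\eps$. The cost is polynomial when $v_0=O(\log d)$, although the law of $J$ is otherwise arbitrary and $I(X;y)$ may be of order $m$.

\paragraph{Modes revealed scale by scale.}
Suppose the support of $p_0$ has nested finite partitions whose level-$k$ cells have diameter at most $\sqrt{q_k}$. Suppose that, for $t\ge1$, a set of diameter at most $t\sqrt{q_k}$ meets at most $(c_*t)^D$ of these cells, and that $\norm A\norm{x-x'}\le\chi\norm{A(x-x')}$ on the support. Let $J_k$ be the cell containing $X$.

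The endpoint law of $\nu_k^j$ is a mixture of Gaussians with a common covariance at most $q_kI$ and pairwise $\chi^2$-divergences at most $e-1$. The law of total variance gives $C_k\le(1+\frac{e-1}2)q_k\le2q_k$. The covariance of $Y_k-AX$ is at most $2q_k\norm A^2I$. So, except with probability $\eps/K$, the cell $J_k$ belongs to a list determined by $Y_k$ of at most
\[
 N=\bigl(3c_*\chi(\sqrt m+\sqrt{2\log(K/\eps)})\bigr)^D
\]
cells. Since $e^{\imath_k}$ is at most the reciprocal of the conditional probability of that cell given $Y_k$, the choices $\kappa=2$ and $B=KN/\eps$ give error $3\eps$ in \eqref{eq:main}. For fixed $D$ the cost is polylogarithmic in $1/\sigma$, while the number of modes resolved by the data can be of order $\sigma^{-D}$.

\section{Conclusion}
For data drawn from the model, the exponential part of the cost of diffusion posterior sampling is bounded by the information that the data carry about a label making the prior log-concave. This bound is sharp in the worst case. Two changes to the surrogate dynamics of \cite{liu} lead to it. Noising the likelihood center keeps the path on the training distribution, and reversible moves across scales carry probability between modes. We have not treated data from a misspecified model, and reducing the polynomial overhead to a practical size remains open.

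\appendix
\section{Model error and calibration}\label{app:cal}
\begin{proof}[Proof of Proposition~\ref{prop:model}]
By convexity, $\KL(\pi_{q_0}\Vert\N(0,q_0I))\le R^2/(2q_0)$. Put
\[
 \phi_i=t_i^{-1}\E\norm{X-\E[X\mid Z_{t_i}]}^2\in[0,d].
\]
Given $X$ and $Z_{t_{i-1}}$, the law of $Z_{t_i}$ is the Gaussian in \eqref{eq:ddpm} with $\widehat s$ replaced by $(X-Z_{t_{i-1}})/t_{i-1}$. By Tweedie's formula, its mean divergence from the learned transition is at most $\frac b2(\phi_{i-1}+\esc^2)$.

Removing the conditioning on $X$ lowers this divergence by $I(X;Z_{t_i}\mid Z_{t_{i-1}})$. The derivative of $I(X;Z_t)$ with respect to $1/t$ is half the minimum mean-square error \cite{gsv}, so this information is at least $\frac b2\phi_i/(1+b)$. Step $i$ therefore contributes at most $\frac b2(\phi_{i-1}-\phi_i+bd+\esc^2)$ to $\KL(\Pi\Vert\widehat\Pi)$. Sum over $i$, use $Sb\le2\log(q_0/q_{\min})$, and apply Pinsker's inequality.
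\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cal}]
Let $Y_k'=AZ_{q_k}+\Gamma_k^{1/2}\xi'$ with fresh standard Gaussian $\xi'$. Given $X$, both $Y_k$ and $Y_k'$ are Gaussian with mean $AX$ and covariance $\sigma^2I+2(q_k-q_K)AA^\top$. In the primed model, $\Z_k$ is the density of the observation and $\nu_k$ is the conditional law of the trajectory. This identifies the joint law of $\z$ and $Y_k-Az$. The increment $Y_{k-1}-Y_k$ is independent of $Y_k$, which determines $\nu_k$.

For $k=K$, the finer trajectory and $X$ are independent of $Y_K'$ given $Z_{q_K}$. Hence the conditional law of $(Z_{q_{\min}},X)$ given $Y_K'=y$ couples $p_{\min}(\cdot\mid y)$ with $p(\cdot\mid y)$. Its mean quadratic cost is $dq_{\min}$.
\end{proof}

We also need overlap estimates for the moves. Write $\Lambda_k(\z)=L_k(z)/L_{k-1}(z^-)$ for $k\ge1$, and $a_k(z)=L_k(z)\pi_{q_k}(z)$.

\begin{lemma}\label{lem:overlap}
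We have $\E\nu_k(\Lambda_k^{-1})=1$, $\E\nu_k(\Lambda_k)\le2$, and
\[
 \E\iint\frac{a_k(z)}{a_k(z')}\,\nu_k(\mathrm d\z)U_k(\z,\mathrm d\z')\le2.
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:cal}, $Y_{k-1}-Az^-$ is the sum of $Y_k-Az$ and an independent Gaussian vector of covariance $3(q_{k-1}-q_k)AA^\top$. In an eigenbasis of $AA^\top$, the ratio $\Lambda_k$ is thus a product of $m$ independent factors
\[
 \sqrt{1+t}\,\exp\Bigl[\frac{(u+\sqrt{3t}\,v)^2}{2(1+t)}-\frac{u^2}2\Bigr].
\]
Here $u,v$ are independent standard normals and $1+t$ is an eigenvalue of $\Gamma_k^{-1}\Gamma_{k-1}$, so $0\le t\le1/(8m)$. The exponent is half a quadratic form with trace $2t/(1+t)$ and determinant $-3t/(1+t)$. The factor therefore has mean $(1+t)/\sqrt{1-4t}$, and its reciprocal has mean one. The product of the former means is at most $e^{1/8}\sqrt2<2$.

As a function of $(z,Y_k)$, the density $a_k$ is a mixture over $X$ of Gaussian densities. Shifting $z$ by $v$ moves each of them by the squared Mahalanobis distance
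\[
 \norm v^2/q_k+v^\top A^\top\Gamma_k^{-1}Av\le2\norm v^2/q_k.
\]
By joint convexity of $(f,g)\mapsto f^2/g$, the last expectation in the lemma is at most $\E\exp(2\norm v^2/q_k)$ with $v\sim\N(0,\frac{q_k}{8d}I)$. This equals $(1-\frac1{2d})^{-d/2}\le\sqrt2$.
\end{proof}

\section{The law of a run}\label{app:run}
\begin{proof}[Proof of Proposition~\ref{prop:run}]
Let $\theta=1-1/T$. The final state has law $T^{-1}\sum_{i\ge0}\theta^iP^i(\star,\cdot)$. By reversibility, its density with respect to $\mm$ is $T^{-1}\sum_i\theta^iP^i(\z,\{\star\})$. By the strong Markov property, this density is proportional to $h(\z):=\E_{\z}\theta^\tau$, where $\tau\ge0$ is the hitting time of $\star$.

Away from $\star$ we have $h=\theta Ph$. Since $h(\star)=1$, the left side of \eqref{eq:energy} equals
\[
 2\int(1-h)(Ph-h)\dd\mm=\frac2{T-1}\int h(1-h)\dd\mm\le\frac{2\mm(1)}T.\qedhere
\]
\end{proof}

\section{Variation of the run density along calibrated laws}\label{app:edge}
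Throughout this appendix and the next, assume the hypotheses of Theorem~\ref{thm:main}. Note that $M\ge18(K+1)\ge36$ and $\delta\le M^{-2}$.

Let $\A_1$ be the event that, for all applicable $k$,
\begin{equation}\label{eq:regular}
 \norm{\widehat\gamma_k-\gamma_k}_1\le\frac{\Z_k}{2M},\qquad \frac1M\le\frac{\Z_k}{\Z_{k-1}}\le M,
\end{equation}
where $\norm\cdot_1$ is the total mass of the absolute value. Since $\Z_k$ is the density of $Y_k$, we have $\E[\norm{\widehat\gamma_k-\gamma_k}_1/\Z_k]\le2\delta$. Also $\Z_{k-1}/\Z_k=\nu_k(\Lambda_k^{-1})$, and hence $\Z_k/\Z_{k-1}\le\nu_k(\Lambda_k)$ by Jensen's inequality. Lemma~\ref{lem:overlap} and Markov's inequality give
\begin{equation}\label{eq:A1}
 \PP(\A_1^c)\le4(K+1)M\delta+3K/M\le7(K+1)/M.
\end{equation}

Call a weight \emph{good} if $1/8\le c_k\Z_k\le8M$. On $\A_1$ the weight $c_0$ is good. Let $\A_l$ be the event that $\A_1$ holds, round $l$ is reached, and $c_0,\dots,c_{l-1}$ are good. On $\A_l$, the chain of round $l$ satisfies, for all applicable $k\le l$,
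\begin{equation}\label{eq:balanced}
 \min\{c_k\Z_k,\ c_{k-1}\Z_k\}\ge\frac1{8M}\ge M^{-2},\qquad \mm(1)\le1+16(K+1)M^2\le M^3.
\end{equation}
Let $h_l$ be the function of Proposition~\ref{prop:run} for round $l$, and set $h_l=0$ if that round is not reached. It depends only on $Y_{0:l}$ and on random seeds that are independent of $Y$.

An \emph{edge law of level $k$} is either of the following two laws on pairs $(\z,\z')$. In both, $\z\sim\nu_k$. In the \emph{vertical} law, $\z'=\z^-$, read as $\star$ when $k=0$. In the \emph{lateral} law, $\z'\sim U_k(\z,\cdot)$.

Let $e$ be a probability measure determined by $Y_k$. We say that a subprobability measure $\alpha$ determined by $Y$ is \emph{controlled by $e$} if
\begin{equation}\label{eq:controlled}
 \alpha\le BM^2e\qquad\text{and}\qquad\E[\alpha\mid Y_{0:k}]\le M^2e.
\end{equation}
This relation is preserved when a Markov kernel determined by $Y_k$ is applied to both measures.

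\begin{lemma}\label{lem:edge}
If $k\le l$ and $\alpha$ is controlled by an edge law $e$ of level $k$, then
\[
 \E\Bigl[\one_{\A_l}\int|h_l(\z)-h_l(\z')|\dd\alpha\Bigr]\le\frac{7M^2}H.
\]
\end{lemma}

\begin{proof}
Call $\z\in E_k$ \emph{deficient} if $\widehat w_k(\z)<\pi_{q_k}(z)/2$. Deficient states have $\Pi_k$-measure at most $2\delta$, and so their mean $\nu_k$-measure is at most $2\delta$. We construct a set $\mathcal D$ of pairs, determined by $Y_{0:k}$, such that
\begin{equation}\label{eq:domination}
 \E e(\mathcal D)\le6/H,\qquad e\le6HM^2\,\mm(\mathrm d\z)P(\z,\mathrm d\z')\ \text{ outside $\mathcal D$, on }\A_l.
\end{equation}

In the vertical case, let $\mathcal D$ consist of the pairs for which $\z$ is deficient or $\Lambda_k(\z)>H$. Then $\E e(\mathcal D)\le2\delta+2/H$ by Lemma~\ref{lem:overlap}. The coarsening move has flux
\[
 \tfrac13\min\{c_kL_k(z),c_{k-1}L_{k-1}(z^-)\}\,\widehat\Pi_k(\mathrm d\z),
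\]
which is at least $\nu_k/(6HM^2)$ outside $\mathcal D$, by \eqref{eq:balanced}. For $k=0$, omit the condition on $\Lambda_k$ and the second entry of the minimum.

In the lateral case, $e=a_k(z)\lambda/\Z_k$ for the symmetric measure $\lambda=\mathrm dz\,F_k(\mathrm d\z\mid z)U_k(\z,\mathrm d\z')$. Let $\mathcal D$ consist of the pairs for which $\z$ or $\z'$ is deficient or $a_k(z)>Ha_k(z')$. Where the last inequality fails, $e$ is at most $H$ times its transpose. Hence $\E e(\mathcal D)\le2\delta+2/H+2H\delta$. The exploring move has flux
\[
 \tfrac13c_k\min\{L_k(z)\widehat w_k(\z),L_k(z')\widehat w_k(\z')\}\,\lambda,
\]
which is at least $c_k\Z_ke/(6H)$ outside $\mathcal D$. Since $\delta\le H^{-2}$, this proves \eqref{eq:domination} in both cases.

The second inequality in \eqref{eq:controlled} bounds the expected contribution of $\mathcal D$ by $6M^2/H$. On $\A_l$, we bound the remaining integral by Cauchy--Schwarz and the first inequality in \eqref{eq:controlled}. By \eqref{eq:domination}, \eqref{eq:energy} and \eqref{eq:balanced}, it is at most
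\[
 \bigl(BM^2\cdot6HM^2\cdot2M^3/T\bigr)^{1/2}=M^2/H.\qedhere
\]
\end{proof}

Fix a label sequence, and let $G$ be the event that $\imath_k\le\log B$ and $C_k\le\kappa q_k$ for all $k<K$. Note that $\imath_K=0$. Extend $\Pi_k$ and $\nu_k$ to include the label. Proposition~\ref{prop:cal}, applied to the conditional priors, gives
\[
 \nu_k(\mathrm dj,\mathrm d\z):=\Z_k^{-1}L_k(z)\Pi_k(\mathrm dj,\mathrm d\z)=\PP(J_k\in\mathrm dj\mid Y_k)\,\nu_k^j(\mathrm d\z).
\]
Define
\[
 \rho_k(\mathrm dj,\mathrm d\z):=\PP(G,\,J_k\in\mathrm dj\mid Y)\,\nu_k^j(\mathrm d\z)=f_k(j)\,\nu_k(\mathrm dj,\mathrm d\z).
\]
Each $\rho_k$ has mass $\PP(G\mid Y)$. The sequence $J_K,Y_K,\dots,Y_0$ is a Markov chain. Conditioning a label on $Y$ is therefore the same as conditioning on $y$, and conditioning on $Y_{0:k}$ is the same as conditioning on $Y_k$. Consequently,
\begin{equation}\label{eq:fk}
 f_k\le B,\qquad \E[f_k(j)\mid Y_{0:k}]\le1,\qquad f_K\le1.
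\end{equation}

We use the following known contraction under the heat flow \cite{ccsw,klartag}. If $Z$ has Poincar\'e constant at most $C$ and $Z'=Z+\sqrt s\,\xi$ with independent standard Gaussian $\xi$, then for every square-integrable $g(Z)$,
\begin{equation}\label{eq:sdpi}
 \Var\bigl(\E[g(Z)\mid Z']\bigr)\le\frac C{C+s}\Var g(Z).
\end{equation}

\begin{lemma}\label{lem:erase}
For $1\le l\le K$, we have $\E[\one_{\A_l}\rho_l(1-h_l)]\le4(K+1)/M$.
\end{lemma}

\begin{proof}
Write $u=1-h_l$. By \eqref{eq:fk}, $\rho_k$ is controlled by $\nu_k$, so its image under $(j,\z)\mapsto(\z,\z^-)$ is controlled by the vertical edge law. Since $u(\star)=0$ on $\A_l$, Lemma~\ref{lem:edge} gives $\E[\one_{\A_l}\rho_0(u)]\le1/M$. It remains to show, for $1\le k\le l$, that
\begin{equation}\label{eq:recursion}
 \E[\one_{\A_l}\rho_k(u)]\le\E[\one_{\A_l}\rho_{k-1}(u)]+4/M.
\end{equation}

\emph{Step 1: pass to the coarser scale.} Write $\nu_k=\Phi\widetilde\nu$, where
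\[
 \Phi=\Lambda_k\Z_{k-1}/\Z_k,\qquad \widetilde\nu=\Z_{k-1}^{-1}L_{k-1}(z^-)\Pi_k(\mathrm dj,\mathrm d\z).
\]
Let $j^-$ be the coarser label determined by $j$. The measure $\widetilde\nu$ depends only on $Y_{k-1}$, and the map $(j,\z)\mapsto(j^-,\z^-)$ sends it to $\nu_{k-1}$. Let $\alpha_0$ be the image of $\one_{\{\Phi\le M^2\}}\rho_k$ under this map. Since
\[
 \one_{\{\Phi\le M^2\}}\rho_k\le M^2f_k\widetilde\nu,
\]
\eqref{eq:fk} shows that $\alpha_0$ is controlled by $\nu_{k-1}$. On $\A_1$, the discarded mass is at most $\rho_k\{\Lambda_k>M\}$. Its mean is at most $2/M$, by \eqref{eq:fk} and Lemma~\ref{lem:overlap}. Lemma~\ref{lem:edge} for the vertical edge now gives
\begin{equation}\label{eq:step1}
 \E[\one_{\A_l}\rho_k(u)]\le\E[\one_{\A_l}\alpha_0(u)]+7M^2/H+2/M.
\end{equation}

\emph{Step 2: move within the coarser label.} Define a kernel $\mathsf G$ at level $k-1$ that keeps the label $j$ fixed. From $\z$, it draws $\z'\sim U_{k-1}(\z,\cdot)$. It then moves to $\z''$, drawn from the conditional law of the first coordinate given the second coordinate $\z'$ under $\nu_{k-1}^j\otimes U_{k-1}$. This kernel is used only in the proof. It is determined by $Y_{k-1}$ and is reversible for $\nu_{k-1}$.

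When the initial law is $\nu_{k-1}$, both $(\z,\z')$ and $(\z'',\z')$ have the lateral edge law. When the initial law is $\alpha_i:=\alpha_0\mathsf G^i$, their laws are therefore controlled by that edge law. Applying Lemma~\ref{lem:edge} twice for each $i<n$ yields
\begin{equation}\label{eq:step2}
 \E[\one_{\A_l}\alpha_0(u)]\le\E[\one_{\A_l}\alpha_n(u)]+14nM^2/H.
\end{equation}

\emph{Step 3: reach local equilibrium.} The measure $\alpha_0$ charges only labels with $C_{k-1}\le\kappa q_{k-1}$. On each label, $\mathsf G$ is the conditional expectation given $\z'$, composed with its adjoint. The sequence $\z,z,z',\z'$ is a Markov chain. So \eqref{eq:sdpi} bounds the norm of $\mathsf G$ on mean-zero functions in $L^2(\nu_{k-1}^j)$ by
\[
 \frac{8d\kappa}{8d\kappa+1}\le e^{-1/(9d\kappa)}.
\]
Let $\bar\alpha$ have the label marginal of $\alpha_0$ and the conditional laws $\nu_{k-1}^j$. The density of $\alpha_0$ has norm at most $M\sqrt B$ in $L^2(\nu_{k-1})$. Hence
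\[
 \norm{\alpha_n-\bar\alpha}_1\le e^{-n/(9d\kappa)}M\sqrt B\le1/M.
\]
The label marginal of $\alpha_0$ is at most that of $\rho_{k-1}$, so $\bar\alpha\le\rho_{k-1}$. Thus $\alpha_n(u)\le\rho_{k-1}(u)+1/M$. Together with \eqref{eq:step1}, \eqref{eq:step2} and the identity $7(2n+1)M^2/H=1/M$, this proves \eqref{eq:recursion}.
\end{proof}

\section{Proof of the multiscale information bound}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $KM^8$ runs, each of mean length below $T$. The expected number of evaluations is at most $2SKM^8T+S\le36KM^{11}H^3SB$.

\emph{The weights.} Suppose that $\A_l$ holds and $\nu_l(h_l)\ge1/M$. By \eqref{eq:regular},
\[
 \frac1{2M}\le\frac{\widehat\gamma_l(h_l)}{\Z_l}\le2.
\]
By Proposition~\ref{prop:run}, a run ends at $\star$ with probability $1/\mm(h_l)$, and in $E_l$ with probability $c_l\widehat\gamma_l(h_l)/\mm(h_l)$. By \eqref{eq:balanced}, both probabilities are at least $M^{-6}$. Chebyshev's inequality shows that both counts lie between $1/2$ and $3/2$ times their means, except with conditional probability $8/M^2\le1/M$. For $l<K$, the updated weight is then within a factor $3$ of $1/\widehat\gamma_l(h_l)$, so it is good.

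For the remaining case, recall that $h_l$ depends on the data only through $Y_{0:l}$. Therefore \eqref{eq:fk} gives
\[
 \E\bigl[\rho_l(h_l);\,\nu_l(h_l)<1/M\bigr]\le\E\bigl[\nu_l(h_l);\,\nu_l(h_l)<1/M\bigr]\le1/M.
\]
Since $\PP(G\mid Y)=\rho_l(h_l)+\rho_l(1-h_l)$, Lemma~\ref{lem:erase} implies that, for $l<K$,
\begin{equation}\label{eq:weights}
 \E\bigl[\PP(G\mid Y);\,\A_l\setminus\A_{l+1}\bigr]\le\frac{4(K+1)+2}M.
\end{equation}

\emph{The last round.} Condition on $Y$ and on the earlier rounds. Let $\Delta$ be the total variation distance between $\nu_K$ and the law of the state selected in step 3, with failure treated as a separate state. We claim that on $\A_K$,
\[
 1-\Delta\ge\nu_K(h_K)-2/M.
\]
This is trivial if $\nu_K(h_K)<1/M$. Otherwise a state is selected with probability at least $1-1/M$, and its law is then
\[
 h_K\widehat\gamma_K/\widehat\gamma_K(h_K)\ \ge\ h_K\widehat\gamma_K/\widehat\gamma_K(1).
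\]
By \eqref{eq:regular}, $\widehat\gamma_K/\widehat\gamma_K(1)$ is within $1/(2M)$ of $\nu_K$ in total variation. The claim follows.

Now use $\rho_K\le\nu_K$, followed by Lemma~\ref{lem:erase}, \eqref{eq:A1} and \eqref{eq:weights}:
\[
 1-\E\Delta\ge\E[\one_{\A_K}\rho_K(h_K)]-\frac2M
 \ge\PP(G)-\frac{7(K+1)+K(4K+6)}M\ge\PP(G)-\frac{8(K+1)^2}M.
\]
The learned and exact continuations below $q_K$ differ by at most $2\delta$ in total variation, on average under $\Pi_K=\E\nu_K$. By convexity of total variation, the left side of \eqref{eq:main} is at most
\[
 \E\Delta+2\delta\le\PP(G^c)+9(K+1)^2/M\le\PP(G^c)+\eps.\qedhere
\]
\end{proof}

\section{Conditionally log-concave priors}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:lc}]
Take $J_k=J$ for all $k$, and put $\eps'=\eps/4$. Since $\E e^{-\imath(J;Y_k)}=1$, Markov's inequality gives
\[
 \PP\Bigl\{\max_{k<K}\imath_k>\log(BK/\eps')\Bigr\}\le\PP\{\imath(J;y)>\log B\}+\eps'.
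\]
Convolution and multiplication preserve log-concavity, so the endpoint law of $\nu_k^J$ is log-concave. The Poincar\'e constant of a log-concave law is at most a universal constant $c'\ge1$ times the trace of its covariance \cite{kls,bobkov}. By Proposition~\ref{prop:cal}, $\E C_k\le c'(R^2+dq_k)$. With $\kappa=c'K(d+R^2/q_K)/\eps'$, the probability that $C_k>\kappa q_k$ for some $k<K$ is at most $\eps'$.

We apply Theorem~\ref{thm:main} with parameters $BK/\eps'$, $\kappa$ and $\eps'$. Let $q_{\min}$ be the first point of the geometric grid that is at most $\min\{q_K,\eps'r^2/d\}$. By Proposition~\ref{prop:cal}, passing from $p_{\min}$ to the posterior adds at most $\eps'$ to $\err_r$. This gives the stated error, provided $\delta\le H^{-2}$.

To verify that condition, let $K$ be the least integer with $q_0\ge R^2\Theta^a$, where $a\ge1$ is a constant to be chosen. Since $2\le R^2/q_K\le2\Theta^2$, we have $1\le K=O(am\log\Theta)$. Then \eqref{eq:params} gives $H\le(a\Theta)^{c''}$ with $c''$ universal. As $\Theta\ge3$, a sufficiently large universal $a$ ensures $R^2/q_0\le H^{-4}$.

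The quantity $\log(q_0/q_{\min})$ is $O(\Theta)$. Proposition~\ref{prop:model} thus gives $\delta\le H^{-2}$ once $b$ and $\esc$ are at most a suitable fixed negative power of $\Theta$. Choose the largest such $b$ for which $1+1/(8m)$ is an integer power of $1+b$. Then $S$, $K$, $M$ and $H$ are all polynomial in $\Theta$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The priors.} Let $a=1/(2\omega^2)$ and $g_\pm(u)=\N(u;0,1)(1\pm a\sin\omega u)$. These are probability densities with second moment one. They are log-concave because
\[
 (\log(1\pm a\sin\omega u))''\le a\omega^2/(1-a)\le1.
\]
Their convolutions with $\N(0,q)$ are
\begin{equation}\label{eq:ripple}
 \N(u;0,1+q)(1\pm a_q\sin\omega_qu),\qquad a_q=ae^{-\omega^2q/(2+2q)},\qquad \omega_q=\frac\omega{1+q}.
\end{equation}
The family is indexed by the permutations $\varphi$ of $\{\pm1\}^\ell$ that preserve each class. Put $m=\ell\omega^5$ and $X=(\omega J,V)\in\R^{\ell+m}$. Given $J$, the coordinates of $V$ are independent and form $\ell$ groups of size $\omega^5$. Those in group $i$ have density $g_+$ or $g_-$ according to the sign $\varphi(J)_i$. Let $AX=V$. The claims about dimension, second moment and log-concavity follow.

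\emph{The score estimates.} Write $z=(v,u)\in\R^\ell\times\R^m$, and let $s_q^j$ be the score of the smoothed component with label $j$. For $q\le1$, set $\widehat s_q(z)=s_q^{\sgn v}(z)$. By \eqref{eq:ripple}, $\norm{s_q^j-s_q^{j'}}^2\le4\ell\omega^2/q^2+4m$ everywhere. The probability that $\sgn v\ne J$ is at most $\ell e^{-\omega^2/(2q)}$. Since $s_q(Z_q)=\E[s_q^J(Z_q)\mid Z_q]$,
\[
 q\,\E\norm{\widehat s_q-s_q}^2\le q\,\E\norm{\widehat s_q-s_q^J}^2\le4\ell e^{-\omega^2/(2q)}(\ell\omega^2/q+mq)\le e^{-2\omega},
\]
uniformly in $q\le1$, if $\omega_0$ is large.

For $q>1$, let $\widehat s_q$ be the score for the reference prior in which $V$ is replaced by an independent standard Gaussian vector. It does not depend on $\varphi$. The ratio of $\pi_q$ to the smoothed reference density is $\psi(v,u)=\sum_j\PP(J=j\mid v)\Psi_j(u)$, where $\Psi_j$ is the product of the $m$ factors $1\pm a_q\sin\omega_qu_i$. Here $a_q\le e^{-\omega^2/4}$. For large $\omega_0$,
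\[
 |\Psi_j-1|\le2ma_q\le\tfrac12,\qquad \norm{\nabla_u\Psi_j}\le2\sqrt m\,\omega a_q/q.
\]
Also $\nabla_v\psi=(\omega/q)\operatorname{Cov}(\Psi_J(u),J\mid v)$, with $u$ held fixed, and this has norm at most $2m\sqrt\ell\,\omega a_q/q$. Therefore
\[
 q\norm{\widehat s_q-s_q}^2=q\norm{\nabla\log\psi}^2\le64m^2\ell\omega^2e^{-\omega^2/2}\le e^{-2\omega}.
\]

\emph{The posterior identifies the label.} Take $q=\sigma^2=\omega^{-2}$ in \eqref{eq:ripple}. A coordinate $y'$ of $y$ in group $i$ satisfies
\[
 \varphi(J)_i\,\E[\sin\omega_qy'\mid J]=\tfrac12a_q\bigl(1-e^{-2\omega^2/(1+q)}\bigr)\ge a/8.
\]
By Hoeffding's inequality, the signs of the group sums of $\sin\omega_qy'$ equal $\varphi(J)$, except with probability $\ell e^{-\omega/512}$. A posterior sample has the same joint law with $y$ as $X$ has. Its label therefore equals $J$, except with probability $2\ell e^{-\omega/512}$. Let $\widehat J$ be the sign pattern of the first $\ell$ coordinates of the algorithm's output. For each $\varphi$,
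\begin{equation}\label{eq:success}
 \PP\{\widehat J=J\}\ge1-\err_1-2\ell e^{-\omega/512}.
\end{equation}

\emph{The queries do not identify it.} Draw $\varphi$ uniformly. Give the algorithm the value $\varphi(J)$, from which $y$ can be simulated. Every value of $\widehat s$ can be computed from at most one value of $\varphi$. Until $\varphi$ is evaluated at $J$, the label remains uniform over the points of its class that have not been examined. Counting the output as one more guess,
\[
 \PP\{\widehat J=J\}\le\sum_iw_i\min\{1,(Q+1)/N_i\}.
\]
Comparing this with the average of \eqref{eq:success} over $\varphi$ proves \eqref{eq:lower} for some $\varphi$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{andrieu} C.~Andrieu and G.~O. Roberts, The pseudo-marginal approach for efficient Monte Carlo computations, \emph{Ann. Statist.} 37 (2009).
\bibitem{benton} J.~Benton, V.~De Bortoli, A.~Doucet, and G.~Deligiannidis, Nearly $d$-linear convergence bounds for diffusion models via stochastic localization, ICLR 2024.
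\bibitem{bobkov} S.~G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, \emph{Ann. Probab.} 27 (1999).
\bibitem{bruna} J.~Bruna and J.~Han, Posterior sampling with denoising oracles via tilted transport, arXiv:2407.00745.
\bibitem{chatterjee} S.~Chatterjee and P.~Diaconis, The sample size required in importance sampling, \emph{Ann. Appl. Probab.} 28 (2018).
\bibitem{ccsw} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono, Improved analysis for a proximal algorithm for sampling, COLT 2022.
\bibitem{dou} Z.~Dou and Y.~Song, Diffusion posterior sampling for linear inverse problem solving: a filtering perspective, ICLR 2024.
\bibitem{ge} R.~Ge, H.~Lee, and A.~Risteski, Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo, NeurIPS 2018.
\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} 51 (2005).
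\bibitem{gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, and Z.~Xun, Diffusion posterior sampling is computationally intractable, arXiv:2402.12727.
\bibitem{ho} J.~Ho, A.~Jain, and P.~Abbeel, Denoising diffusion probabilistic models, NeurIPS 2020.
\bibitem{kls} R.~Kannan, L.~Lov\'asz, and M.~Simonovits, Isoperimetric problems for convex bodies and a localization lemma, \emph{Discrete Comput. Geom.} 13 (1995).
\bibitem{klartag} B.~Klartag and O.~Ordentlich, The strong data processing inequality under the heat flow, \emph{IEEE Trans. Inform. Theory} (2025).
\bibitem{leesg} H.~Lee and M.~Santana-Gijzen, Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition, arXiv:2405.19553.
\bibitem{lxc} I.~Lee, X.~Xu, and Y.~Chi, Diffusion models are provably efficient priors for sparse recovery, arXiv:2611.24602.
\bibitem{liu} Z.~Liu, T.~Pang, R.~Wang, and Y.~Zheng, A posterior-dynamics framework for imaging inverse problems with pretrained diffusion priors, arXiv:2608.15144.
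\bibitem{marinari} E.~Marinari and G.~Parisi, Simulated tempering: a new Monte Carlo scheme, \emph{Europhys. Lett.} 19 (1992).
\bibitem{mathews} J.~Mathews and S.~C. Schmidler, Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions, arXiv:2208.06672.
\bibitem{moitra} A.~Moitra, A.~Risteski, and D.~Rohatgi, Steering diffusion models with quadratic rewards: a fine-grained analysis, arXiv:2602.16570.
\bibitem{parulekar} A.~Parulekar, L.~Rout, K.~Shanmugam, and S.~Shakkottai, Efficient approximate posterior sampling with annealed Langevin Monte Carlo, preprint, 2025.
\bibitem{rohatgi} D.~Rohatgi et al., Taming imperfect process verifiers: a sampling perspective on backtracking, preprint, 2025.
\bibitem{sinclair} A.~Sinclair, Improved bounds for mixing rates of Markov chains and multicommodity flow, \emph{Combin. Probab. Comput.} 1 (1992).
\bibitem{sj} A.~Sinclair and M.~Jerrum, Approximate counting, uniform generation and rapidly mixing Markov chains, \emph{Inform. and Comput.} 82 (1989).
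\bibitem{trippe} B.~L. Trippe et al., Diffusion probabilistic modeling of protein backbones in 3D for the motif-scaffolding problem, ICLR 2023.
\bibitem{woodard} D.~B. Woodard, S.~C. Schmidler, and M.~Huber, Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions, \emph{Ann. Appl. Probab.} 19 (2009).
\bibitem{xun} Z.~Xun, S.~Gupta, and E.~Price, Posterior sampling by combining diffusion models with annealed Langevin dynamics, arXiv:2510.26324.
\end{thebibliography}
\end{document}
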